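# Opinion Clustering beyond Persuasive Agents: When Can Two Friedkin–Johnsen Agents Agree?

Claude

*Autonomous unpublished manuscript*

**Abstract.** In a convergent Friedkin–Johnsen (FJ) model, a Locally Topologically Persuasive (LTP) agent and the agents it persuades form an opinion cluster for all edge weights. Other clusters appear only for particular weights. For any two agents in any digraph, we determine all positive weights under which they form a cluster. These weights split into explicit smooth cells, each associated with a set of nodes that we call a *panel*. A panel of size $k$ gives a cell of codimension $k-1$, and an LTP agent is a panel of size one. For Dirichlet-distributed effective weights and two agents with a common source of influence, we also find the probability of agreement within $\varepsilon$, up to a power of $\log(1/\varepsilon)$. Finally, deciding whether some weights make a given group a cluster is NP-complete for two agents and $\exists\mathbb R$-complete for three.

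## I. INTRODUCTION

People who keep influencing one another often settle into groups that agree internally and disagree with each other. The FJ model [1] accounts for persistent disagreement through agents who stay attached to their initial opinions, and its convergence is well understood [2], [3]. We ask which groups can agree on a given network, and under which weights.

Yao et al. [4] give clustering conditions for networks with a restriction on the stubborn agents in each cycle. Shrinate and Tripathy [5] remove this restriction. Their main theorem says that an LTP agent forms a cluster with the agents it persuades, whatever the weights. For consensus networks, Ma et al. [6] give a necessary and sufficient condition for a group to agree under *all* weights. The behaviour under *generic* weights is tied to vertex connectivity by the rubber-band embeddings of [7], [8]. These results do not say which other groups can agree for some weights. Almost equitable partitions [9] do produce weight-dependent clusters, but start from a given Laplacian.

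Throughout, the digraph and the set of stubborn agents are fixed, edge weights are positive, and the convergence assumption of [5] holds. Our contributions are as follows.

- We describe exactly the weights under which two agents form a cluster (Theorem 1). This gives a necessary and sufficient topological condition for such weights to exist, together with their dimension. The theorem of [5] falls under the case of a panel of size one.
- For Dirichlet effective weights and two agents with a common source of influence, we show that agreement within $\varepsilon$ has probability $\varepsilon^{\gamma+o(1)}$, with a combinatorial formula for $\gamma$ (Theorem 2).
- We show that the existence of clustering weights has no efficiently checkable certificate for three agents, unless $\mathrm{NP}=\exists\mathbb R$ (Theorem 3).

Our main tool is a signed, two-source version of Sabot's change of variables from transition probabilities to edge flows [10]. The closest complexity result we know is that of Kiefer and Tang [11], who prove $\exists\mathbb R$-completeness of making two labelled Markov decision processes trace equivalent by a memoryless strategy. Their instances contain labels and prescribed probabilities, whereas ours consist of a digraph and a set of nodes.

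Sec. II collects preliminaries and Sec. III states the problem. Sec. IV relates final opinions to flows. Sec. V presents the results and Sec. VI concludes. The theorems are proved in the Appendix.

## II. NOTATIONS AND PRELIMINARIES

### A. Notations

The indicator row vector of a node $v$ is $\delta_v$. For a matrix $M$, $\rho(M)$ is its spectral radius, $M[A,B]$ is a submatrix, and $M[A]=M[A,A]$. We write $f\lesssim g$ if $f\le Cg$ for a constant depending only on the graph and the Dirichlet parameters, and $f\asymp g$ if also $g\lesssim f$. The class $\exists\mathbb R\supseteq\mathrm{NP}$ consists of the problems that reduce in polynomial time to the solvability of real polynomial equations and inequalities.

### B. Graph Preliminaries

An *anchored graph* is a finite digraph $H=(V,E)$, with self-loops allowed, such that $V=U\sqcup T$, the nodes of $T$ have no outgoing edges, and every node has a path to $T$. The nodes of $T$ are *anchors*.

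The tail of an edge $e$ is $e^-$. For $S\subseteq V$, $E(S)$ is the set of edges with tail in $S$, and $N(S)$ is the set of their heads. A *closed class* is a strongly connected component that no edge leaves. The divergence of $j\in\mathbb R^E$ is
$$\operatorname{div}j(v)=\sum_u j(v,u)-\sum_u j(u,v).$$

For $A\subseteq E$, $\operatorname{rk}A$ is the number of nodes minus the number of weak components of $(V,A)$. The flows supported in $A$ with a prescribed divergence form, if any exist, an affine space of dimension $|A|-\operatorname{rk}A$.

### C. Rooted forests

Let $\Theta=\Theta(H)$ be the set of $V\times V$ matrices $P$ that are positive on $E$, zero elsewhere, and have unit row sums on $U$. It is a product of open simplices of total dimension $|E|-|U|$. Each $P\in\Theta$ has $\rho(P)<1$, and
$$h_v(t)=(I-P)^{-1}(v,t),\qquad t\in T,$$
is the probability that the random walk from $v$ ends at $t$.

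A vector $y$ is *$P$-harmonic* if $y=Py$ on $U$. For $P\in\Theta$, this means that $y_v=\sum_t h_v(t)y_t$ for all $v$.

A *rooted forest* is a set of edges that contains one outgoing edge of each $u\in U$ and no cycle. Any family of disjoint paths ending in $T$ extends to a rooted forest.

**Lemma 1 (matrix-tree theorem [12]).** Give a rooted forest $\Phi$ the weight $\prod_{e\in\Phi}P_e$. The total weight of all rooted forests is $\det(I-P)$. The total weight of those leading $v$ to $t$ is $h_v(t)\det(I-P)$.

## III. THE FJ MODEL AND ITS CLUSTERS

On a digraph $\mathcal G$ with $n$ agents, the FJ model is
$$\mathbf x(k+1)=(I-\beta)W\mathbf x(k)+\beta\mathbf x(0).\tag{1}$$
Here $W$ is row-stochastic, and $w_{ij}>0$ exactly when $(j,i)$ is an edge, in which case $i$ *listens to* $j$. The matrix $\beta$ is diagonal with entries in $[0,1]$, and $i$ is *stubborn* if $\beta_i>0$.

An agent with $\beta_i=1$ never moves. We represent it as a non-stubborn agent who listens only to itself, and let the other positive $\beta_i$ range over $(0,1)$.

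An *oblivious iSCC* is a strongly connected component of $\mathcal G$ with no stubborn agent and no edge entering it. As in [5], **we assume that every oblivious iSCC is aperiodic**. Then (1) converges to a limit $\mathbf x^*$, and each oblivious iSCC reaches consensus on a convex combination of its initial opinions [2], [3]. Stubborn agents and members of oblivious iSCCs are called *influential*.

**Definition 1.** A set $\mathcal C$ of agents is an *opinion cluster* if $\mathbf x^*$ is constant on $\mathcal C$ for every $\mathbf x(0)$. Two agents *agree* if they form a cluster.

**Example 1.** Let $s$ and $t$ be agents who never move. Agent 1 listens to $s$ and 2, agents 2 and 3 each listen to $s$ and $t$, and agent 4 listens only to 3. The coefficients of $x_t(0)$ in the final opinions of agents $1,\dots,4$ are
$$w_{12}w_{2t},\qquad w_{2t},\qquad w_{3t},\qquad w_{3t}.$$
Agents 3 and 4 always agree, as [5] predicts. Agents 1 and 3 agree on a hypersurface of weights. Agents 1 and 2 never agree. The conditions of [5], [6] do not distinguish the last two cases.

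## IV. THE RELATION OF THE FINAL OPINIONS WITH FLOWS

We associate an anchored graph $H$ with $\mathcal G$. Draw $u\to v$ when $u$ listens to $v$, so that edges point *against* the direction of influence. Contract each oblivious iSCC to an anchor. Give each stubborn agent $u$ an edge to a new anchor $u'$, which holds $x_u(0)$.

The *effective weights* are $P(u,u')=\beta_u$ and $P(u,v)=(1-\beta_u)w_{uv}$, summed over contracted nodes. The final opinions are $P$-harmonic. The values at the anchors can be chosen independently, since they depend on disjoint sets of agents. Hence $\mathcal C$ is a cluster exactly when $h_v$ is the same for all $v\in\mathcal C$. From now on, agents are identified with their nodes in $H$.

**Remark 1.** The space of parameters $(W,\beta)$ is diffeomorphic to the product of $\Theta$ with some open simplices. These record the weights inside oblivious iSCCs and the splitting of the summed weights. Codimensions and null sets can therefore be computed in $\Theta$. Conversely, every anchored graph arises from an FJ network, by taking the anchors to be agents who never move.

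Fix distinct $p,q\in V$. Let $g=g_P$ be the unique row vector satisfying
$$g=\delta_p-\delta_q+gP.\tag{2}$$
Then $g(t)=h_p(t)-h_q(t)$ on $T$, and these values sum to zero. The largest possible disagreement is thus
$$\Delta(P):=\max_{\mathbf x(0)\in[0,1]^n}|x_p^*-x_q^*|=\frac12\sum_{t\in T}|g(t)|.\tag{3}$$

Call $j\in\mathbb R^E$ a *coherent flow* if $\operatorname{div}j=\delta_p-\delta_q$ on $V$, and nonzero entries on edges with a common tail have a common sign.

**Lemma 2.**

1. If $\Delta(P)=0$, then $j(u,v)=g(u)P(u,v)$ is a coherent flow.
2. Let $j$ be a coherent flow, $\hat g(u)=\sum_v j(u,v)$ and $S=\{\hat g\ne0\}$. Suppose $Q(u,v)=j(u,v)/\hat g(u)$ for $u\in S$, with the other rows of $Q$ arbitrary. Then $\hat g(I-Q)=\delta_p-\delta_q$, and every $Q$-harmonic $y$ has $y_p=y_q$.

*Proof.* The first statement follows from (2), since $g=0$ on $T$. For the second, coherence gives $\hat g(u)Q(u,v)=j(u,v)$ for all $u,v$. Hence $\hat g(I-Q)=\operatorname{div}j$. Multiply by $y$ and use $S\subseteq U$. ∎

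## V. TOPOLOGY-BASED CHARACTERISATION OF OPINION CLUSTERS

A set $X\subseteq U$ is a *$p$-region* if it is empty, or if it contains $p$ and each of its nodes is reachable from $p$ inside $X$.

**Definition 2.** A $p$-region $X$ and a disjoint $q$-region $Y$ form a **twin pair** if
$$\big(\{p\}\cup N(X)\big)\setminus(X\cup Y)=\big(\{q\}\cup N(Y)\big)\setminus(X\cup Y).\tag{4}$$
This common set $B$ is the **panel** of the pair. We write $\kappa_H(p,q)$ for the smallest size of a panel, and set $\kappa_H(p,q)=\infty$ if there is none.

In words, the two regions listen to exactly the same outsiders. Edges between the regions are allowed.

Since $p\neq q$, the set $X\cup Y$ is nonempty. It has a path to $T$, so $B\ne\emptyset$. If $X=\emptyset$, this forces $B=\{p\}$, and similarly for $Y$. Thus $p\in X\cup B$ and $q\in Y\cup B$, and every path from $p$ or $q$ to $T$ meets $B$.

**Theorem 1.** Let $p,q$ be distinct nodes of an anchored graph. The set of $P\in\Theta$ under which they agree is the disjoint union, over all twin pairs $(X,Y)$, of the cells
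$$\Theta(X,Y)=\big\{P\in\Theta:\ \{g_P>0\}=X,\ \{g_P<0\}=Y\big\}.$$
The cell of a twin pair with panel $B$ is a nonempty smooth submanifold of $\Theta$ of codimension $|B|-1$. It is diffeomorphic to a relatively open convex polyhedron.

In particular, $p$ and $q$ agree for some weights if and only if they have a panel. These weights then have codimension $\kappa_H(p,q)-1$.

The proof parametrises each cell by the solutions of linear flow constraints, so it also constructs all the clustering weights. For a larger group, the clustering weights are the intersection of these sets over its pairs.

**Corollary 1.** For $\mathcal C\subseteq V$, the following are equivalent:

(i) $\mathcal C$ is a cluster for all weights;

(ii) $\mathcal C$ is a cluster for a set of weights of positive measure;

(iii) any two nodes of $\mathcal C$ have a panel of size one;

(iv) some node $b$ lies on every path from $\mathcal C$ to $T$.

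*Proof.* Clearly (i) implies (ii), and Theorem 1 shows that (ii) implies (iii). If (iv) fails, Menger's theorem gives two disjoint paths from $\mathcal C$ to $T$. Their starting nodes have no panel of size one, so (iii) fails. Under (iv), the strong Markov property gives $h_v=h_b$ for all $v\in\mathcal C$, which is (i). ∎

**Remark 2.** If an LTP agent $p$ persuades $q$, then all paths in $\mathcal G$ from influential agents to $q$ traverse $p$. So $p$ lies on all paths from $q$ to $T$ in $H$, and Corollary 1 recovers [5, Theorem 1]. The corresponding twin pair has $X=\emptyset$ and panel $\{p\}$, with $Y$ the set of nodes reachable from $q$ while avoiding $p$. The equivalence of (i), (ii) and (iv) is essentially contained in [6], [8]. The new content of Theorem 1 lies in the larger panels and the cell structure.

**Example 2.** In Example 1, agents 3 and 4 have the panel $\{3\}$. Agents 1 and 3 have the twin pair $(\{1,2\},\{3\})$, whose panel $\{s,t\}$ accounts for the hypersurface. Agents 1 and 2 have no twin pair.

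Opinions are observed with finite precision, so we next consider approximate agreement. Fix $\alpha_e>0$ for each $e\in E$, and draw $P\in\Theta$ with density proportional to $\prod_eP_e^{\alpha_e-1}$. The rows are then independent Dirichlet vectors, and $\alpha\equiv1$ gives the uniform distribution.

Call $D\subseteq E$ *removable* if every node still has a path to $T$ in $H-D$, and write $\alpha(D)=\sum_{e\in D}\alpha_e$.

**Theorem 2.** Let $p\ne q$ have paths to a common anchor, and let $P$ have the above distribution. Define
$$\gamma=\min_{D\text{ removable}}\big\{\alpha(D)+\kappa_{H-D}(p,q)-1\big\}.\tag{5}$$
Then $\gamma<\infty$. There are $C_1,C_2>0$, depending only on $H$ and $\alpha$, such that for $0<\varepsilon\le1/2$,
$$C_1\varepsilon^\gamma\le\Pr(\Delta\le\varepsilon)\le C_2\,\varepsilon^\gamma\big(\log(1/\varepsilon)\big)^{|E|}.$$

Two mechanisms therefore determine the exponent. Weakening an edge $e$ costs $\alpha_e$, and balancing a panel $B$ costs $|B|-1$. We have $\gamma=0$ exactly when $\kappa_H(p,q)=1$. If every $\alpha_e\ge\kappa_H(p,q)-1$, then $\gamma=\kappa_H(p,q)-1$.

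**Example 3.** For agents 1 and 2 of Example 1, $\Delta=w_{1s}w_{2t}$. Under uniform weights, $\gamma=1$ and $\Pr(\Delta\le\varepsilon)=\varepsilon(1+\log(1/\varepsilon))$. So a logarithmic factor cannot be avoided in general.

It remains to ask whether larger groups have certificates similar to twin pairs. Call $\mathcal C\subseteq V$ *feasible* if it is a cluster for some $P\in\Theta$.

**Theorem 3.** Given an anchored graph and a set $\mathcal C$ of nodes, deciding whether $\mathcal C$ is feasible is:

(a) NP-complete when $|\mathcal C|=2$, when $|T|=2$, and when both hold;

(b) $\exists\mathbb R$-complete when $|\mathcal C|=3$ and $|T|$ is unrestricted, and when $|T|=3$ and $|\mathcal C|$ is unrestricted.

## VI. CONCLUSIONS

In a convergent FJ network, two agents can agree exactly when they have a panel. The smallest panel determines the codimension of the weights under which they do, and LTP agents belong to the case of codimension zero. Panels of subgraphs determine the exponent of approximate agreement under Dirichlet weights. For three agents, feasibility is already as hard as solving real polynomial systems.

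We have not determined the exact power of the logarithm in Theorem 2, or the complexity of feasibility when $|\mathcal C|=|T|=3$.

## VII. APPENDIX

**Proof of Theorem 1.** Each $P\in\Theta(X,Y)$ has $g=0$ on $T$, so $p$ and $q$ agree. Different cells are disjoint by definition.

*Agreement gives a twin pair.* Suppose $g=0$ on $T$, and put $X=\{g>0\}$ and $Y=\{g<0\}$. Let $X'$ consist of the nodes of $X$ that are not reachable from $p$ inside $X$, with $X'=X$ if $p\notin X$.

Then $p\notin X'$, and no edge goes from $X\setminus X'$ to $X'$. By (2), $g_{X'}\le g_{X'}P[X']$ entrywise. Iterating gives $g_{X'}\le g_{X'}P[X']^k\to0$, so $X'=\emptyset$. Thus $X$ is a $p$-region, and by symmetry $Y$ is a $q$-region.

For $v\notin X\cup Y$, equation (2) reads
$$\delta_p(v)+\sum_{u\in X}g(u)P(u,v)=\delta_q(v)+\sum_{u\in Y}|g(u)|P(u,v).$$
The left side is positive exactly when $v\in\{p\}\cup N(X)$, and the right side exactly when $v\in\{q\}\cup N(Y)$. This proves (4).

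*Every twin pair carries a flow.* Fix a twin pair with panel $B$, and let $S=X\cup Y$. Let $J$ be the set of flows with divergence $\delta_p-\delta_q$ that are positive on $E(X)$, negative on $E(Y)$, and zero elsewhere. It is a relatively open convex polyhedron.

An *$X$-walk* is a walk from $p$, possibly of length zero, that uses only edges of $E(X)$. Define $Y$-walks from $q$ in the same way. Every node of $X\cup B$ ends an $X$-walk, and every node of $Y\cup B$ ends a $Y$-walk.

Given $e\in E(X)$, take an $X$-walk through $e$ and continue it towards $T$ until it first leaves $X$. It ends at some $v\in Y\cup B$. Take a $Y$-walk to $v$. The edge counts of the first walk minus those of the second form a flow with divergence $\delta_p-\delta_q$. This flow is supported in $E(S)$, nonnegative on $E(X)$, nonpositive on $E(Y)$, and nonzero on $e$.

The symmetric construction applies to $e\in E(Y)$. Averaging over all $e\in E(S)$ gives a point of $J$.

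*Parametrisation.* Given $j\in J$, define the rows of $P$ on $S$ by
$$P(u,v)=j(u,v)\Big/\sum_{v'}j(u,v'),$$
and choose the rows on $U\setminus S$ freely in their open simplices. By Lemma 2 and uniqueness in (2), $g_P=\hat g$. Hence $P\in\Theta(X,Y)$.

Conversely, every $P\in\Theta(X,Y)$ arises in this way from $j(u,v)=g_P(u)P(u,v)$. This inverse formula is smooth on all of $\Theta$, so the parametrisation is a smooth embedding.

*Dimension.* The $X$-walks connect $X\cup B$, the $Y$-walks connect $Y\cup B$, and $B\ne\emptyset$. So the graph $(S\cup B,E(S))$ is weakly connected, and
$$\dim J=|E(S)|-|S|-|B|+1.$$
In $\Theta$, the rows on $S$ have $|E(S)|-|S|$ free parameters. The codimension is therefore $|B|-1$. ∎

The proof of Theorem 2 rests on the following consequence of Theorem 1.

**Lemma 3.** Let $j$ be a coherent flow with support $A$. Let $S$ be the set of tails of $A$, and let $D=E(S)\setminus A$. For every rooted forest $\Phi$ of $H$,
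$$\alpha(D)+\operatorname{rk}A-|\Phi\cap A|\ge\gamma.$$

*Proof.* Let $\nu$ be the number of closed classes of $(V,A)$ contained in $S$. Each has a node whose edge in $\Phi$ leaves the class, and this edge is not in $A$. Hence
$$|\Phi\cap A|\le|S|-\nu.\tag{6}$$

The coherent flows with the same support and signs as $j$ form a convex set of dimension $|A|-\operatorname{rk}A$. As in Lemma 2, map each of them to a matrix $Q$, with zero rows outside $S$. The flow is determined by $Q$ and by a solution of $\hat g(I-Q)=\delta_p-\delta_q$.

The left kernel of $I-Q$ is spanned by the stationary distributions of the $\nu$ closed classes. So the fibres of this semialgebraic map have dimension at most $\nu$, and its image has dimension at least $|A|-\operatorname{rk}A-\nu$. The space of stochastic rows on $S$ with support $A$ has dimension $|A|-|S|$. The image thus has codimension at most
$$k:=\operatorname{rk}A-|S|+\nu.$$

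Now let the rows on $U\setminus S$ range over their open simplices. We obtain a family of codimension at most $k$ among the matrices with support $E\setminus D$ and unit row sums on $U$. By Lemma 2, every member $Q$ has the following property:

**(P)** Every $Q$-harmonic vector $y$ satisfies $y_p=y_q$.

If $D$ is not removable, then $H-D$ has a closed class $K\subseteq U$, and some edge $(u,v)\in D$ leaves $K$. Restore this edge by replacing the row $Q(u,\cdot)$ with $(1-\theta)Q(u,\cdot)+\theta\delta_v$, where $\theta\in(0,1)$ is a new free parameter.

Let $y$ be harmonic for the new matrix. Then $y-Qy$ vanishes on $U\setminus\{u\}$. The stationary distribution $\pi$ of $Q[K]$ is positive and satisfies $\sum_{i\in K}\pi_i(y-Qy)_i=0$. So $y-Qy$ also vanishes at $u$, and (P) is preserved. The family and its ambient space each gain one dimension.

Repeat this step until the remaining set $D'\subseteq D$ is removable. Then $p$ and $q$ agree on a subset of $\Theta(H-D')$ of codimension at most $k$. Theorem 1 gives $\kappa_{H-D'}(p,q)-1\le k$. Thus $\gamma\le\alpha(D)+k$, and (6) completes the proof. ∎

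**Proof of Theorem 2.** Let $t$ be a common anchor. Choose a rooted forest that leads to $t$ every node with a path to $t$. Its complement $D$ is removable, and $\kappa_{H-D}(p,q)=1$ by Corollary 1. So $\gamma<\infty$.

*Step 1: the lower bound.* Let $D$ attain (5). By Theorem 1, $\Theta(H-D)$ contains a submanifold $Z$ of codimension $\gamma-\alpha(D)$ on which $\Delta=0$. Fix $P_0\in Z$. Since $I-P_0$ is invertible, $\Delta$ is Lipschitz near $P_0$ in the closure of $\Theta(H)$.

Let $P'\in\Theta(H-D)$ be obtained from $P$ by deleting $D$ and renormalising the rows. By the standard restriction property of Dirichlet vectors, $P'$ is again Dirichlet and is independent of $(P_e)_{e\in D}$.

Fix a small $\eta>0$. The event that $P_e\le\eta\varepsilon$ for all $e\in D$ has probability $\gtrsim\varepsilon^{\alpha(D)}$. The event that $P'$ lies within $\eta\varepsilon$ of a small fixed patch of $Z$ around $P_0$ has probability $\gtrsim\varepsilon^{\gamma-\alpha(D)}$. Together they imply $\Delta\le\varepsilon$, which proves the lower bound.

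*Step 2: reductions for the upper bound.* Discard the nodes that are not reachable from $p$ or $q$. This changes neither $\Delta$ nor $\gamma$. If $\kappa_H(p,q)=1$, then $\gamma=0$ and the bound is trivial. Otherwise, Corollary 1 and Menger's theorem give disjoint paths $R_p,R_q$ from $p,q$ to $T$.

We claim that no $g(u)$ with $u\in U$ vanishes identically on $\Theta$. Take a path from $\{p,q\}$ to $u$, and consider its last node on $R_p\cup R_q$, say on $R_p$. This yields a path from $p$ to $u$ disjoint from $R_q$. Concentrate the weights on these two paths. The probabilities $f_p,f_q$ of visiting $u$ from $p,q$ then tend to $1$ and $0$. Since $g(u)=(f_p-f_q)(I-P)^{-1}(u,u)$, the claim follows.

Thus each $j_e=g(e^-)P_e$ is a ratio of nonzero polynomials on $\Theta$. For a nonzero polynomial $f$, the set $\{|f|\le\eta\}\subseteq\Theta$ has volume $O(\eta^a)$ for some $a>0$ [13]. The Dirichlet density lies in $L^r$ for some $r>1$, so Hölder's inequality gives a bound of the same form for the probability. Hence there is a constant $m$ such that, outside an event of probability $O(\varepsilon^\gamma)$,
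$$\varepsilon^m\le|j_e|\le\varepsilon^{-m}\quad\text{for all }e\in E.\tag{7}$$

Let $a_e$ be the power of two with $a_e/2<|j_e|\le a_e$. Under (7), there are $O((\log(1/\varepsilon))^{|E|})$ possible *profiles* $(a_e)_{e\in E}$. Fix one, and let $\Omega$ be the event that it occurs and $\Delta\le\varepsilon$. It suffices to prove $\Pr(\Omega)\lesssim\varepsilon^\gamma$ uniformly in the profile. We may assume $\Omega\neq\emptyset$.

*Step 3: flow coordinates.* Form $H^+=(V\cup\{o\},E^+)$ by adding an edge $(t,o)$ for every anchor $t$. On these edges put $j(t,o)=g(t)$ and $a_{(t,o)}=\varepsilon$. On $\Omega$, we have $|j_e|\le a_e$ throughout $E^+$.

The vector $j$ lies in the affine space $\mathcal A$ of flows on $H^+$ with divergence $\delta_p-\delta_q$. This space has dimension $|E|-|U|$. For any undirected spanning tree $F$ of $H^+$, the entries outside $F$ are affine coordinates on $\mathcal A$.

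Where $g$ has no zero on $U$, the map $P\mapsto j$ is injective, and
$$dP\asymp\det(I-P)\prod_{u\in U}|g(u)|^{1-\deg u}\,dj,\tag{8}$$
where $\deg u$ is the out-degree. This is the signed form of the change of variables in [10].

To verify (8), let $b\in\mathbb R^U$ vary and put $g_U=b(I-P[U])^{-1}$. The map $(P,b)\mapsto(P,g_U)$ has Jacobian $1/\det(I-P)$. The map $(P,g_U)\mapsto(j_e)_{e\in E}$ has absolute Jacobian $\prod_u|g(u)|^{\deg u-1}$. Finally, $b=(\operatorname{div}j)|_U$ is a surjective linear function of $j$. In linear coordinates that include $b$, the composite has a block triangular derivative. Fixing $b=(\delta_p-\delta_q)|_U$ gives (8).

Put $a_u=\max_{e^-=u}a_e$ for $u\in U$. On $\Omega$, we have $|g(u)|\asymp a_u$ and $P_e\asymp a_e/a_{e^-}$. Let $\Phi$ be a rooted forest maximising $\prod_{e\in\Phi}a_e$. By Lemma 1,
$$\det(I-P)\lesssim\prod_{e\in\Phi}a_e\Big/\prod_{u\in U}a_u.$$
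Adding the edges $(t,o)$ to $\Phi$ gives a spanning tree $\Phi^+$ of $H^+$.

Let $F$ be an undirected spanning tree of $H^+$ of maximum weight for $(a_e)$. The image of $\Omega$ in $\mathcal A$ has volume $\lesssim\prod_{e\in E^+\setminus F}a_e$. Combining this with (8) and the Dirichlet density yields
$$\Pr(\Omega)\lesssim\prod_{e\in E}\Big(\frac{a_e}{a_{e^-}}\Big)^{\alpha_e}\cdot\frac{\prod_{e\in\Phi^+}a_e}{\prod_{e\in F}a_e}.\tag{9}$$

*Step 4: summing over scales.* We evaluate (9) scale by scale, in the manner of Hepp's sector decomposition [14]. For $\tau>0$, define
$$A_\tau=\{e\in E^+:a_e>\tau\},\qquad D_\tau=\{e\in E:a_e\le\tau<a_{e^-}\}.$$
The greedy property of maximum spanning trees gives $|F\cap A_\tau|=\operatorname{rk}A_\tau$. Since $|F|=|\Phi^+|$, the right side of (9) equals
$$\exp\Big(-\int_0^\infty\psi(\tau)\frac{d\tau}{\tau}\Big),\qquad\psi(\tau)=\alpha(D_\tau)+\operatorname{rk}A_\tau-|\Phi^+\cap A_\tau|.$$
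As $\Phi^+$ is a tree, $\psi\ge0$.

Let $L=|E^+|$. Call $\tau$ *good* if $\varepsilon\le\tau<1/(2L)$ and no $a_e$ lies in $(\tau,4L\tau]$. With respect to $d\tau/\tau$, the good values have measure at least
$$\log(1/\varepsilon)-\log(2L)-L\log(4L).$$
It remains to show that $\psi(\tau)\ge\gamma$ for good $\tau$.

For such $\tau$, we have $A_\tau\subseteq E$. Take a flow $j$ arising from $\Omega$ and set its entries outside $A_\tau$ to zero. Its divergence becomes $\delta_p-\delta_q+r$, where $\|r\|_1\le2L\tau<1$. The divergence sums to zero on each weak component of $(V\cup\{o\},A_\tau)$. So $r$ sums to an integer there, and this integer must be zero.

We can therefore cancel $r$ by a flow along spanning trees of these components. This changes each entry by at most $2L\tau$. On $A_\tau$ we have $|j_e|>a_e/2>2L\tau$, so all signs are preserved. The result is a coherent flow on $H$ with support $A_\tau$, and Lemma 3 gives $\psi(\tau)\ge\gamma$. ∎

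The last proof uses Doob's transform to remove the normalisation of the rows. Call a matrix $w$ *stable* if it is positive on $E$, zero elsewhere, and $\rho(w)<1$. Write $M_w=(I-w)^{-1}$.

**Lemma 4.** For nonempty $\mathcal C$, the following are equivalent: $\mathcal C$ is feasible; $M_w[\mathcal C,T]$ has equal rows for some stable $w$; $M_w[\mathcal C,T]$ has rank one for some stable $w$.

*Proof.* The first statement implies the second by taking $w=P$. The second implies the third because the rows are nonzero. Assume the third, and let $\phi(v)=\sum_{t\in T}M_w(v,t)>0$. Then $\phi=w\phi$ on $U$ and $\phi=1$ on $T$. So $P(u,v)=w(u,v)\phi(v)/\phi(u)$ lies in $\Theta$, and $h_v(t)=M_w(v,t)/\phi(v)$. Proportional rows become equal. ∎

**Proof of Theorem 3(a).** For $|\mathcal C|=2$, a twin pair is a certificate by Theorem 1.

For $T=\{s,t\}$, we use an $s$–$t$ numbering [8] with ties. The set $\mathcal C$ is feasible exactly when some $y\in\mathbb R^V$ with $y_s=0$ and $y_t=1$ is constant on $\mathcal C$ and harmonic for some $P\in\Theta$. Such a $P$ exists exactly when, for each $u\in U$, either all out-neighbours have value $y_u$, or one has a smaller value and another a larger value. This depends only on the ordering of the values, which serves as a certificate.

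For hardness, we use the following NP-complete problem [15]: given distinct nodes $p,q,s,t$ of a digraph, decide whether there are vertex-disjoint paths from $p$ to $s$ and from $q$ to $t$.

Delete the edges leaving $s$ and $t$, add $p\to t$ and $q\to s$, and delete the nodes with no path to $\{s,t\}$. This preserves the answer and gives an anchored graph with $T=\{s,t\}$. By Lemma 1,
$$\det(I-P)\big(h_p(s)-h_q(s)\big)=\Sigma_{st}-\Sigma_{ts},$$
where $\Sigma_{ab}$ is the total weight of the rooted forests leading $p$ to $a$ and $q$ to $b$. The added edges ensure $\Sigma_{ts}>0$.

If the required paths do not exist, then $\Sigma_{st}=0$ and $p,q$ never agree. If they exist, forests of both types exist. Concentrating $P$ on one or the other gives both signs. Since $\Theta$ is connected, the difference vanishes somewhere. ∎

**Proof of Theorem 3(b).** Feasibility is a polynomial system in $P$ and $h$, so it lies in $\exists\mathbb R$.

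*Step 1: a normal form.* It is $\exists\mathbb R$-hard to decide whether points in the plane can realise prescribed nonzero orientations of their triples [16], [17]. Write each coordinate as a difference of positive variables. Each orientation condition becomes $f_1>f_2$, where $f_1$ and $f_2$ are sums of products of two positive variables.

Evaluate these sums one operation at a time. For each operation, with inputs $x,y$, introduce a positive variable $z$ to stand for its result.

- In $f_1$, impose $z<xy$ for a product and $x<z<x+y$ for a sum.
- In $f_2$, impose $z>xy$ for a product and $z>x+y$ for a sum.

Require the last variable of $f_1$ to exceed the last variable of $f_2$. By monotonicity, the new constraints imply $f_1>f_2$. Conversely, if $f_1>f_2$, they can be met by choosing each $z$ close enough to the exact result.

Every new constraint has the form
$$d_1,d_2,d_3,d_4>0,\qquad d_1d_3>d_2d_4,\qquad d_i=a_i-b_i,\tag{10}$$
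where each $a_i$ is a variable or $1$, and each $b_i$ is a variable or $0$. For example, $x<z<x+y$ is $y\cdot1>(z-x)\cdot1$ with $z-x>0$.

*Step 2: reference directions.* We build a graph in which $\mathcal C=\{c_1,c_2,c_3\}$ has no incoming edges. For stable $w$, define
$$\zeta(v)=\big(M_w(c_1,v)-M_w(c_3,v),\ M_w(c_2,v)-M_w(c_3,v)\big)\in\mathbb R^2.$$
This is the unique solution of
$$\zeta(c_1)=(1,0),\quad\zeta(c_2)=(0,1),\quad\zeta(c_3)=-(1,1),\quad\zeta(v)=\sum_u w(u,v)\zeta(u)\ \ (v\notin\mathcal C).\tag{11}$$
By Lemma 4, $\mathcal C$ is feasible exactly when some stable $w$ gives $\zeta=0$ on $T$.

For each variable $x$, add a node $v_x$ with edges from $c_1$ and $c_2$. Its vector is a positive multiple of $(x,1)$ for some $x>0$, which we take as the value of the variable.

For each node $u$ introduced so far, add a node $\bar u$ with edges from $c_1,c_2,c_3$, and a new anchor with edges from $u$ and $\bar u$. Vanishing at this anchor forces $\zeta(\bar u)$ to point opposite to $\zeta(u)$. This can always be arranged, since every vector of $\mathbb R^2$ is a strictly positive combination of the $\zeta(c_i)$.

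We now have *reference nodes* with directions $\pm(1,0)$ and $\pm(a,1)$, where $a$ is $0$, $1$ or any variable.

*Step 3: one cycle per constraint.* For each constraint (10), add a directed cycle $u_1\to\dots\to u_8\to u_1$. Give $u_i$ an edge from the reference node of direction $\sigma_i$. Also add a new anchor with edges from $u_i$ and from the reference node of direction $-r_i$. Vanishing at this anchor forces $\zeta(u_i)=\theta_ir_i$ with $\theta_i>0$.

The vectors $\sigma_i$ and $r_i$ are listed below. Rows 5–8 repeat rows 1–4, with the subscripts $1,2$ of $a,b,d$ replaced by $3,4$. Indices are cyclic, so $r_0=r_8=(0,1)$.

| $i$ | $\sigma_i$ | $r_i$ | $\lambda_i$ | $\mu_i$ |
|---|---|---|---|---|
| 1 | $(1,0)$ | $(a_1,1)$ | $1$ | $a_1$ |
| 2 | $-(b_1,1)$ | $(1,0)$ | $1/d_1$ | $1/d_1$ |
| 3 | $(b_2,1)$ | $(a_2,1)$ | $d_2$ | $1$ |
| 4 | $-(1,0)$ | $(0,1)$ | $1$ | $a_2$ |

The eight equations $r_i=\lambda_ir_{i-1}+\mu_i\sigma_i$ have positive solutions exactly when $d_1,\dots,d_4>0$. The solutions are then unique and are those in the table.

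The graph is anchored and has polynomial size. Its only cycles are these disjoint ones. Hence $w$ is stable exactly when the product of the weights around each of them is less than one.

Suppose $\mathcal C$ is feasible, and take a stable $w$ with $\zeta=0$ on $T$. Equation (11) at the nodes $u_i$ shows that $d_1,\dots,d_4>0$ and $\lambda_i=w(u_{i-1},u_i)\theta_{i-1}/\theta_i$. Therefore
$$1>\prod_{i=1}^8w(u_{i-1},u_i)=\prod_{i=1}^8\lambda_i=\frac{d_2d_4}{d_1d_3},$$
and all constraints (10) hold.

Conversely, take a solution of the constraints. Choose the weights into the reference nodes so that their vectors are exactly the listed ones. Use $\lambda_i,\mu_i$ on the two edges into $u_i$, and weight one on the edges into anchors. This $w$ is stable, and the solution of (11) has $\zeta(u_i)=r_i$ and $\zeta=0$ on $T$. So $\mathcal C$ is feasible, which proves hardness for $|\mathcal C|=3$.

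*Step 4: three anchors.* Every node of this graph is reachable from $\mathcal C$. Reversing all edges thus gives an anchored graph with the three anchors $c_1,c_2,c_3$. Reversal transposes $w$ and $M_w$, and preserves stability and rank. By Lemma 4, the old anchor set is feasible in the reversed graph exactly when $\mathcal C$ is feasible in the original one. ∎
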